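\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,times}

\newcommand{\K}{\mathsf{K}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Oscr}{\mathcal{O}}
\newcommand{\lra}{\longrightarrow}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\senc}{\mathsf{senc}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\hash}{\mathsf{h}}

\title{On the Complexity of Verification of Progressing Timed Systems with Expiring Messages against the Dolev-Yao Intruder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper studies time-sensitive distributed systems whose network is controlled by the Dolev-Yao intruder. The systems are the \emph{Progressing Timed Systems} (PTS) of Kanovich et al., which run in discrete time, keep a fixed number of facts, and perform boundedly many actions per time unit. Secrecy against this intruder is known to be undecidable even for protocols with bounded memory and bounded messages. We consider PTSes with \emph{expiring messages}, in which every compound term that a rule builds or parses carries a timestamp close to the current time. We prove that their realizability, survivability, recoverability and reliability are decidable, with no bound on the number of successive sessions, the number of nonces, the size of messages, or the memory and speed of the intruder. All four problems are PSPACE-complete when time constants are written in unary, and EXPSPACE-complete when they are written in binary. We assume a free message algebra and critical configurations given by predicate symbols and timestamps. This covers secrecy in the presence of composed keys, mutable state, disequality tests, and decryption of arbitrarily old traffic. Survivability becomes undecidable if either progress or expiry is dropped.
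\end{abstract}

\section{Introduction}

Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott~\cite{formats16,tsds} studied systems that must meet timing goals forever, such as drones that have to keep fresh pictures of a set of locations. They modeled them as \emph{Progressing Timed Systems} (PTSes). These are timed multiset rewriting theories in which the number of facts never changes and every action postpones some fact into the future.

They considered four properties. A system is \emph{realizable} if some infinite execution avoids the bad, or \emph{critical}, configurations. It is \emph{survivable} if, moreover, every infinite execution does. A realizable system is \emph{reliable} if every execution that has been good so far can be continued well forever. It is \emph{recoverable} if no such execution reaches a point from which failure is inevitable. For PTSes with facts of bounded size, all four problems are PSPACE-complete~\cite{tsds}.

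Drones also exchange commands, keys and pictures by radio, so one wants these properties to hold on a hostile network. The standard adversary is the Dolev-Yao intruder~\cite{dy}, who remembers everything and computes instantaneously. Against this intruder, secrecy is undecidable even with messages of bounded size~\cite{dlms}, and even if the honest participants also have bounded memory~\cite{esorics13}. Decidability in this line of work has been recovered by limiting the intruder~\cite{ic14,resource}. Accordingly, the concluding section of~\cite{tsds} asks for security versions of the four properties, and anticipates that decidability will call for an intruder who is himself progressing. However, a proof against a limited intruder does not exclude attacks by one who records years of traffic.

We show that the intruder need not be limited if the honest side follows a strict form of an old design principle~\cite{ds}, namely to date messages and reject stale ones. We call a PTS \emph{expiring} if every compound term that a rule builds or parses carries a timestamp within a fixed distance of the current time. Older terms may still be stored, forwarded, compared, and used as keys. Our main result, Theorem~\ref{thm:main}, is the following.

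\begin{quote}
\emph{For expiring PTSes over a free message algebra, with critical configurations given by predicate symbols and timestamps, all four properties are decidable against the Dolev-Yao intruder. They are PSPACE-complete for unary time constants and EXPSPACE-complete for binary ones.}
\end{quote}

A PTS runs boundedly many sessions at once. Nothing bounds the total number of sessions and nonces or, in contrast with~\cite{tsds}, the size of facts.

Expiry does not allow one simply to forget the past. First, it does not bind the intruder. A key that leaks today may open an arbitrarily long chain of expired ciphertexts, ending in a secret that is still in use. Second, honest participants may build and compare terms of unbounded depth, as in a key ratchet. Third, the intruder may send a deep term with \emph{future} timestamps, which the system stores and unwraps over an unbounded period.

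Our proof cuts the history of each term into \emph{episodes} of nearly continuous use by the system. We show that in all episodes of a term except at most one, the intruder already knows the term when the episode begins. In those episodes the term can be replaced by a new atom. The terms and the intruder's deductions in the resulting trace form a graph of small pathwidth, which can be guessed and checked one time unit at a time.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:msr} adds messages and the intruder to PTSes, and Section~\ref{sec:drones} gives a drone example.
\item Section~\ref{sec:prop} states the four verification problems.
\item Section~\ref{sec:traces} proves the normal form for traces.
\item Section~\ref{sec:complex} derives the complexity results and shows that survivability is undecidable without progress, balance or expiry. It also treats a class of protocols that use challenges instead of timestamps.
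\item Section~\ref{sec:related} discusses related and future work.
\end{itemize}

\paragraph{Relation to previous work.}
PTSes, lazy time sampling, the four properties and Proposition~\ref{prop:progress} come from~\cite{formats16,tsds}. Replacing unanalyzed terms by atoms is an idea from the analysis of boundedly many sessions~\cite{rt}. Recycling values that the honest participants have forgotten goes back to Roscoe and Broadfoot~\cite{rb}, where it is an approximation. The exact normal form for expiring systems and the decision procedures based on it are, to our knowledge, new.

\section{Multiset Rewriting Systems with Messages}
\label{sec:msr}

\subsection{Messages and the Intruder}

The \emph{atoms} are finitely many \emph{constants}, infinitely many \emph{nonces}, and infinitely many \emph{intruder atoms} of each of three kinds: intruder names, intruder keys, and junk. Constants, nonces and intruder names are called \emph{names}. Fix a finite set of \emph{constructors} of positive arity.

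\begin{definition}[Message]
A \emph{message}, or \emph{term}, is an atom or a \emph{compound} term $f_\tau(u_1,\dots,u_n)$. Here $f$ is an $n$-ary constructor, the \emph{arguments} $u_j$ are messages, and $\tau\in\mathbb Z$ is the \emph{stamp}.
\end{definition}

Equality of messages is syntactic. There is no unstamped pairing, so an encryption of several fields is a constructor of larger arity.

The intruder derives \emph{assertions} $\K(u)$, meaning that he knows $u$, and $\I(u)$, meaning that he has the private key for $u$.

\begin{definition}[Intruder Theory]
The axioms are $\K(a)$ for every intruder atom $a$, $\I(a)$ for every intruder key $a$, and a given set of assertions about constants. There are finitely many deduction rules, schematic in the stamp and the arguments, of the forms
\[
\begin{array}{ll}
(C)\quad & \K(u_1),\dots,\K(u_n),\ \Gamma\ \vdash\ \K(f_\tau(u_1,\dots,u_n)),\\[2pt]
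(D) & \K(f_\tau(u_1,\dots,u_n)),\ \Gamma\ \vdash\ \K(u_j),\\[2pt]
(P) & \K(u)\ \vdash\ \I(\pk_\tau(u)).
\end{array}
\]
The set $\Gamma$ of \emph{side premises} consists of assertions about some of $u_1,\dots,u_n$, and $\pk$ is a distinguished constructor.
\end{definition}

For a set $\Oscr$ of messages, $\Oscr\vdash\varphi$ means that $\varphi$ is derivable from the axioms and the assertions $\K(u)$ with $u\in\Oscr$. A term $u$ is \emph{known} from $\Oscr$ if $\Oscr\vdash\K(u)$. It is \emph{composable} from $\Oscr$ if all premises of some instance of $(C)$ with conclusion $\K(u)$ are derivable from $\Oscr$. The arguments of a composable term are thus known. The intruder may use any stamps.

The usual primitives fit this format. A hash $\hash$ has only a rule $(C)$. Symmetric encryption $\senc(k;\dots)$ also has rules $(D)$ with side premise $\K(k)$. Public-key encryption has the side premise $\I(k)$ instead. A signature for the verification key $k$ is composed with side premise $\I(k)$ and read without one.

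\subsection{Progressing Timed Systems with Expiring Messages}

A \emph{fact} $F(u_1,\dots,u_n)@t$ has a predicate symbol, messages as arguments, and a timestamp $t\in\mathbb N$. A \emph{configuration} is a finite multiset of facts with exactly one fact $Time@t$, which gives its time. The initial configuration $\Sscr_0$ has time $0$ and only constants as arguments. Data from finite domains, such as positions and energy levels, are represented by constants or by predicate symbols.

\emph{Patterns} are built by constructors from constants and variables, with time variables as stamps. A variable ranges either over all messages or over names only. Besides the rule $Tick$, which is $Time@T\lra Time@(T+1)$, a system has finitely many rules
\begin{equation}\label{eq:rule}
\begin{array}{l}
Time@T,\ \mathcal W,\ F_1@T_1,\dots,F_a@T_a,\ \inp(\vec p)\ \mid\ \mathcal C,\ \mathcal E\ \lra\\[2pt]
\qquad\exists\vec x.\,[\,Time@T,\ \mathcal W,\ Q_1@(T+d_1),\dots,Q_b@(T+d_b),\ \out(\vec q)\,].
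\end{array}
\end{equation}
The facts in $\mathcal W$ are only read, the $F_j$ are consumed, and the $Q_j$ are created, with $d_j\in\mathbb N$. Their arguments are patterns, as are the \emph{inputs} $\vec p$ and the \emph{outputs} $\vec q$. Either list may be empty. The guard $\mathcal C$ consists of constraints $T'>T''\pm d$, $T'\ge T''\pm d$ and $T'=T''\pm d$ on timestamps and stamps. The set $\mathcal E$ consists of disequalities between constants and variables of the left side. The name variables $\vec x$ occur only on the right, and every other message variable occurs on the left. A \emph{subpattern} of the rule is a subterm of any of its patterns.

A \emph{state} $(\Sscr,\Oscr)$ consists of a configuration and the set of outputs so far. Rule~\eqref{eq:rule} applies under a ground substitution $\sigma$ if the instantiated facts of its left side are contained in $\Sscr$, the conditions $\mathcal C\sigma$ and $\mathcal E\sigma$ hold, and every input $p\sigma$ is known from $\Oscr$. The step \emph{generates} distinct nonces $\vec x\sigma$ that no earlier step has generated, rewrites the facts, and adds $\vec q\sigma$ to $\Oscr$. Nonces occur in no axiom, so a nonce occurs in no state and no known term before it is generated.

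\begin{definition}[Expiring PTS]\label{def:epts}
A system is an \emph{expiring PTS} if each rule~\eqref{eq:rule} is
\begin{itemize}
\item \emph{balanced}: $a=b$;
\item \emph{progressing}: the guard requires $T_j\le T$ for all consumed facts, and some $d_j\ge1$;
\item \emph{expiring}: for every stamp variable $S$ other than $T$, on either side, the guard contains bounds $T-d\le S\le T+d'$ or an equation $S=T\pm d$.
\end{itemize}
\end{definition}

The first two conditions are those of~\cite{tsds}. Throughout, $m$ is the number of facts in $\Sscr_0$, and $D\ge1$ bounds all time constants in the specification. A compound term is \emph{current at time $t$} if its stamp lies in $[t-D,t+D]$. In an expiring rule, the instance of every compound subpattern is current. Expiry places no restriction on the values of variables.

\begin{proposition}[\cite{formats16,tsds}]\label{prop:progress}
An expiring PTS applies fewer than $m$ rules other than $Tick$ at any one time.
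\end{proposition}
\begin{proof}
Each such step lowers the number of facts, other than $Time$, whose timestamp is not in the future. This number is at most $m-1$. \qed
\end{proof}

\section{Programming Drone Communication}
\label{sec:drones}

A base station $B$ and a drone $Dr$ share a key, which they update by a ratchet. The fact $P(z)$ holds the latest picture. We omit $Time@T$, the progressing constraints, and the guard $T-2\le S\le T$.
\[
\begin{array}{l}
B(x)@T_1\lra\exists y.\,[\,B(\hash_T(x,y))@(T+1),\ \out(\senc_T(x;key,y))\,]\\[3pt]
Dr(x)@T_1,\ \inp(\senc_S(x;key,y))\lra Dr(\hash_S(x,y))@(T+1)\\[3pt]
Dr(x)@T_1\lra\exists y.\,[\,Dr(x)@(T+1),\ \out(\senc_T(x;pic,y))\,]\\[3pt]
B(x)@T_1,\ P(z)@T_2,\ \inp(\senc_S(x;pic,y))\lra B(x)@(T+1),\ P(y)@T\\[3pt]
P(z)@T_1,\ \inp(z)\lra Alarm@(T+1)
\end{array}
\]
Initially we have $B(k)@0$, $Dr(k)@0$ and $P(c)@0$, where $k$ and $c$ are secret. This is an expiring PTS whose keys grow without bound. The last rule turns a leak of the stored picture into the fact $Alarm$. One may also require that the fact $P$ is never more than ten time units old. This goal is met if the drone reports at every time unit and the base stores each report. But if the base updates the key and the intruder withholds the update for three time units, the two keys differ forever and the goal is lost.

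Expired messages matter as well. Consider an archive that protects each key by its successor, and whose current key may be captured:
\[
\begin{array}{l}
A(x)@T_1\lra\exists y.\,[\,A(y)@(T+1),\ \out(\senc_T(y;x))\,]\\[3pt]
A(x)@T_1\lra Lost@(T+1),\ \out(x).
\end{array}
\]
However late the capture happens, the intruder obtains the initial key by opening the whole chain of recorded ciphertexts.

\section{Quantitative Temporal Properties}
\label{sec:prop}

\subsection{Critical Configurations and Time Sampling}

\begin{definition}[Critical Configuration]\label{def:crit}
A \emph{critical configuration specification} is a finite set of pairs $\langle\{F_1@T_1,\dots,F_a@T_a\},\mathcal C\rangle$, where the $F_j$ are predicate symbols and $\mathcal C$ is a set of time constraints. A configuration or state is \emph{critical} if, for some pair, it contains facts with these predicate symbols whose timestamps satisfy $\mathcal C$.
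\end{definition}

Unlike in~\cite{tsds}, criticality does not inspect arguments. Conditions on messages are tested by rules, as with $Alarm$ above.

Lazy time sampling~\cite{tsds} lets time pass only when the system has nothing left to do. The intruder is never obliged to deliver a message, so we adapt it as follows.

\begin{definition}[Trace]
A \emph{trace} is a finite or infinite sequence of steps from $(\Sscr_0,\emptyset)$ in which $Tick$ is used only if no rule~\eqref{eq:rule} without inputs applies. It is \emph{compliant} if none of its states is critical.
\end{definition}

Successors of a state are always understood with this restriction on $Tick$. Every state has a successor by a step without inputs. By Proposition~\ref{prop:progress}, time diverges in every infinite trace of an expiring PTS.

\subsection{Verification Problems}

The input of each problem is a system, an intruder theory, an initial configuration and a critical configuration specification. We write $s$ for the size of the input.

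\begin{definition}[The Four Properties, after~\cite{tsds}]
An \emph{infinite time trace} is a trace in which time diverges. A system satisfies
\begin{itemize}
\item \emph{realizability} if it has a compliant infinite time trace;
\item \emph{survivability} if it is realizable and all its infinite time traces are compliant;
\item \emph{recoverability} if it is realizable and no compliant trace reaches a \emph{point-of-no-return}, that is, a non-critical state with no compliant infinite continuation;
\item \emph{reliability} if it is realizable and every finite compliant trace extends to a compliant infinite time trace.
\end{itemize}
\end{definition}

As with the environment in~\cite{tsds}, the intruder's choices are part of the trace. Survivability says that no attack succeeds, and includes secrecy. Reliability says that after any interference that has not yet caused a failure, a cooperating network can keep the system running. A \emph{dead end} is a non-critical state all of whose successors are critical.

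\begin{proposition}\label{prop:reduce}
An expiring PTS is survivable iff no trace reaches a critical state. It is recoverable iff it is reliable iff $\Sscr_0$ is not critical and no compliant trace reaches a dead end.
\end{proposition}
\begin{proof}
Every finite trace extends to an infinite one, and every infinite trace is an infinite time trace. This gives the first two equivalences. A dead end is a point-of-no-return. If no compliant trace reaches a dead end, then every compliant trace can be extended compliantly, one step at a time. \qed
\end{proof}

\section{Relations Among Traces}
\label{sec:traces}

Fix an expiring PTS and a trace $\rho$ with $n\le\infty$ steps, numbered from $1$. Step $i$ is taken at time $t_i$, uses the substitution $\sigma_i$, and leads to $(\Sscr_i,\Oscr_i)$. Put $\Oscr_*=\bigcup_{i<n}\Oscr_i$. This set omits only the contribution of the last step, if there is one.

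Step $i$ \emph{touches} the terms $p\sigma_i$, where $p$ is a subpattern of its rule. It \emph{exposes} $p\sigma_i$ if $p$ is compound. A step that exposes a term touches its arguments. By expiry,
\begin{equation}\label{eq:close}
\text{two steps that expose the same term are at most $2D$ time units apart.}
\end{equation}

\subsection{Origins of Terms}

The next two lemmas adapt the usual locality argument for Dolev-Yao deduction~\cite{rt}. They use neither stamps nor expiry.

\begin{lemma}\label{lem:origin}
\begin{enumerate}
\item[(a)] Let $u$ be an argument of a fact of $\Sscr_i$, or be known from $\Oscr_i$. Every compound subterm of $u$ is exposed by a step $j\le i$ or is composable from $\Oscr_i$.
\item[(b)] Every compound subterm of a member of $\Oscr_i$ is exposed by a step $j\le i$ or is composable from $\Oscr_{i-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $i$. The initial state contains no compound terms. The terms matched by the left side of step $i$ satisfy (a) for $i-1$. A compound subterm of a term that this step stores or outputs is either exposed by the step or a subterm of a matched term. This proves (b), and it proves (a) for arguments of facts and members of $\Oscr_i$.

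For the other known terms, use induction on the derivation. Axioms concern atoms, rule $(D)$ passes to a subterm, and rule $(C)$ puts one composable term on top of known terms. \qed
\end{proof}

The \emph{rank} of a derivable assertion $\varphi$ is the pair $(i,h)$, where $i$ is least with $\Oscr_i\vdash\varphi$ and $h\ge1$ is the least height of a derivation of $\varphi$ from $\Oscr_i$. Ranks are ordered lexicographically.

\begin{lemma}\label{lem:reason}
An assertion of rank $(i,h)$ is one of the following:
\begin{enumerate}
\item an axiom;
\item $\K(u)$ for an output $u$ of step $i$;
\item the conclusion of $(C)$ or $(P)$ from premises of smaller rank;
\item the conclusion of $(D)$ from premises of smaller rank, where the decomposed term is exposed by a step $j\le i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a derivation from $\Oscr_i$ all of whose subderivations have least height. Only the last clause of case 4 needs proof. Suppose that $\K(u)$ is obtained by decomposing $v$. Then $\K(v)$ is not obtained by $(C)$, since $\K(u)$ would be one of its premises and have smaller height. So $v\in\Oscr_i$, or $\K(v)$ is itself obtained by $(D)$. Repeating the argument shows that $v$ is a subterm of a member of $\Oscr_i$. Since $u$ is not known from $\Oscr_{i-1}$, the term $v$ is not composable from $\Oscr_{i-1}$. Apply Lemma~\ref{lem:origin}(b). \qed
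\end{proof}

To recognize dead ends we have to quantify over all possible inputs. The following notion makes that search finite.

\begin{definition}[Window]
A \emph{window at time $t$} is a finite set $B$ of terms that contains the constants, the arguments of facts in the configurations of time $t$, and every term that is exposed in $\rho$ and current at $t$. In addition, it contains the arguments of each of its members that is current at $t$.
\end{definition}

If a rule is applied at time $t$ and $p\sigma\in B$, then expiry implies that the instances of all subterms of $p$ are in $B$.

\begin{lemma}\label{lem:small}
Let $(\Sscr_i,\Oscr_i)$ have time $t$, and let $B$ be a window at $t$.
\begin{enumerate}
\item[(a)] A current term outside $B$ is known from $\Oscr_i$ iff it is composable from $\Oscr_i$.
\item[(b)] If a rule applies to this state, then it applies, with the same values of its time variables, under a substitution that sends each variable of the left side into $B$ or to its own new intruder atom. The new atoms can be chosen outside any finite set.
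\end{enumerate}
\end{lemma}
\begin{proof}
(a) Such a term is not exposed, so Lemma~\ref{lem:origin}(a) applies.

(b) Let the rule apply under $\sigma$. Obtain $\sigma'$ by replacing each value $x\sigma\notin B$ of a variable of the left side by a new atom. Use an intruder name if $x\sigma$ is a name, an intruder key if $\Oscr_i\vdash\I(x\sigma)$, and junk otherwise. The first two cases are exclusive, because the only names that can satisfy $\I$ are constants.

If $p\sigma\in B$, then $p\sigma'=p\sigma$. Hence the facts of the left side still match. The disequalities and the restrictions to names still hold. For the inputs, we show by induction on a subpattern $p$ of the left side that each assertion derivable for $p\sigma$ is derivable for $p\sigma'$. This is clear if $p\sigma\in B$ or $p$ is a variable. Otherwise $p\sigma$ is current and outside $B$. The assertion then follows by $(P)$, or by $(C)$ in view of (a), from derivable assertions about the arguments. The induction hypothesis applies to these. \qed
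\end{proof}

\subsection{Tidy Traces}

Let $t$ be the time of some configuration of $\rho$. A term is \emph{mentioned at time $t$} if it is a constant, an argument of a fact in a configuration of time $t$, or touched by a step at time $t$. By Proposition~\ref{prop:progress}, at most $3s^3$ terms are mentioned at any time.

Link two mentions $(u,t)$ and $(u,t')$ of the same term when $|t-t'|\le4D$. The connected components are the \emph{episodes} of $u$. We write $[u,t]$ for the episode containing $(u,t)$. An episode is \emph{primary} if it is the unique episode of a constant, contains the generation of a nonce, or contains an exposure of a compound term. All other episodes are \emph{secondary}. By~\eqref{eq:close}, every term has at most one primary episode.

\begin{definition}[Tidy Trace]
A trace is \emph{tidy} if every mentioned term has exactly one episode and every mentioned compound term is exposed by some step.
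\end{definition}

In a tidy trace the set of mentioned terms is closed under subterms. Let $B_t$ be the set of terms mentioned at some time in $[t-2D,t+2D]$. Each mentioned term lies in $B_t$ for an interval of times $t$, and
\begin{equation}\label{eq:width}
|B_t|\le w:=3s^3(4D+1).
\end{equation}
A mentioned term that is current at $t$ is exposed within $2D$ of $t$, so it lies in $B_t$ together with its arguments. In particular, $B_t$ is a window at $t$.

We return to an arbitrary trace $\rho$. The following lemma is the key step.

\begin{lemma}\label{lem:secondary}
Every secondary episode of a term $u$ has the form $[u,t_i]$ for a step $i$ that touches $u$. For every such step, $u$ is known from $\Oscr_{i-1}$.
\end{lemma}
\begin{proof}
The term $u$ is not a constant. If it is an argument of a fact, then the step that created the fact touched $u$, and $u$ has been mentioned at every time since. So that step belongs to the same episode. This proves the first claim.

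For the second claim it suffices to consider the first step $i$ that touches $u$ in the episode. This step neither exposes nor generates $u$. Hence $u=x\sigma_i$ for a variable $x$ of the left side. Choose an occurrence of $x$ there. It is not a whole argument of a fact, by the previous paragraph and the choice of $i$. If it is a whole input, then $u$ is known from $\Oscr_{i-1}$.

Otherwise it is an argument of a compound subpattern $p$. By Lemma~\ref{lem:origin}(a), the term $p\sigma_i$ is exposed by an earlier step or composable from $\Oscr_{i-1}$. An earlier step exposing it would touch $u$ and, by~\eqref{eq:close}, belong to the same episode. So $p\sigma_i$ is composable, and its argument $u$ is known. \qed
\end{proof}

Two traces are \emph{similar} if they apply the same rules with the same values of the time variables. By Definition~\ref{def:crit}, similar traces are critical at the same positions.

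\begin{proposition}[Normal Form]\label{prop:tidy}
Every finite or infinite trace $\rho$ of an expiring PTS is similar to a tidy trace $\hat\rho$. Suppose moreover that $\rho$ has $n<\infty$ steps, that step $n$ has no inputs, and that state $n-1$ is a dead end. Then state $n-1$ of $\hat\rho$ is a dead end.
\end{proposition}
\begin{proof}
\emph{Construction.} For each episode $e$ of a term $u$ we define a term $\hat e$, by induction on $u$.
\begin{itemize}
\item If $e$ is secondary, $\hat e$ is an intruder atom reserved for $e$. It is an intruder name if $u$ is a name, an intruder key if $\Oscr_*\vdash\I(u)$, and junk otherwise.
\item If $e$ is primary and $u$ is a constant or a nonce, then $\hat e=u$.
\item If $e$ is primary and $u=f_\tau(u_1,\dots,u_k)$ is exposed at time $t$, then $\hat e=f_\tau(\hat e_1,\dots,\hat e_k)$, where $e_j=[u_j,t]$. By~\eqref{eq:close}, these \emph{children} $e_j$ do not depend on the chosen exposure.
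\end{itemize}
Let $\pi$ be the substitution that replaces each reserved atom by the term for whose episode it was reserved. Then $\pi(\hat e)=u$ for every episode $e$ of $u$, and $\pi$ sends names to names. The map $e\mapsto\hat e$ is injective, because reserved atoms are distinct and a term has at most one primary episode.

In each configuration of time $t$, replace every argument $u$ of a fact by $\widehat{[u,t]}$. Put $x\hat\sigma_i=\widehat{[x\sigma_i,t_i]}$ for message variables, and keep the values of time variables. Induction on subpatterns gives $p\hat\sigma_i=\widehat{[p\sigma_i,t_i]}$. So the new configurations $\hat\Sscr_i$ are related by the same rules as before. This includes $Tick$, since mentions at consecutive times are linked. Disequalities, restrictions to names, and generated nonces are preserved.

Call this sequence $\hat\rho$, and its sets of outputs $\hat\Oscr_i$. Its mentioned terms are the $\hat e$, each mentioned exactly at the times of $e$. A term $\hat e$ is compound only if $e$ contains an exposure, and then the same step exposes $\hat e$. So $\hat\rho$ is tidy, provided it is a trace. Let $\hat B_t$ be its windows. Two mentions of one term in $[t-2D,t+2D]$ are linked, so
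\begin{equation}\label{eq:inj}
\pi\text{ is injective on }\hat B_t .
\end{equation}

\emph{Inputs.} We claim that if an assertion about $u$ has rank $(i,h)$ with $i<n$, and $e$ is any episode of $u$, then the same assertion about $\hat e$ is derivable from $\hat\Oscr_i$. This implies that all inputs in $\hat\rho$ are known when they are needed.

If $e$ is secondary, the assertion about $\hat e$ is an axiom. For primary $e$, we use induction on the rank and the cases of Lemma~\ref{lem:reason}.
\begin{enumerate}
\item Intruder atoms have no primary episode. So $u$ is a constant and $\hat e=u$.
\item Step $i$ outputs $u$, and $u$ is not known from $\Oscr_{i-1}$. By Lemma~\ref{lem:secondary}, $[u,t_i]$ is primary. Hence it equals $e$, and $\hat e\in\hat\Oscr_i$.
\item Apply the induction hypothesis to the children of $e$, and then the same deduction rule.
\item Here $u$ is extracted from a term $v$ that is exposed by a step $j\le i$. Let $e'$ be the primary episode of $v$. Its child at the extracted position is $[u,t_j]$. As $u$ is not known from $\Oscr_{j-1}$, Lemma~\ref{lem:secondary} shows that this child is primary, so it equals $e$. The induction hypothesis for $e'$ and its children supplies the premises for extracting $\hat e$ from $\hat e'$.
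\end{enumerate}

\emph{Time sampling.} Suppose that a rule without inputs applies under $\sigma$ to a configuration $\hat\Sscr_i$ of time $t$. All variables of its left side then have values in $\hat B_t$. We have $\pi(\hat\Sscr_i)=\Sscr_i$, and $\pi$ preserves the disequalities by~\eqref{eq:inj}. So the rule also applies to $\Sscr_i$. Therefore each $Tick$ of $\rho$ is permitted in $\hat\rho$, and $\hat\rho$ is a trace.

\emph{Dead ends.} Now $\Oscr_*=\Oscr_{n-1}$. By Lemma~\ref{lem:secondary} and the choice of the reserved atoms, $\pi$ sends every axiom to an assertion derivable from $\Oscr_{n-1}$. Also $\pi(\hat\Oscr_{n-1})=\Oscr_{n-1}$. Hence $\pi$ sends terms known from $\hat\Oscr_{n-1}$ to terms known from $\Oscr_{n-1}$.

Let a rule~\eqref{eq:rule} apply to state $n-1$ of $\hat\rho$. Choose the substitution as in Lemma~\ref{lem:small}(b), with new atoms that occur in neither trace. By~\eqref{eq:inj}, $\pi$ is injective on the window together with these atoms. So the rule applies to state $n-1$ of $\rho$ with the same time values. Its result there is critical, and hence so is its result in $\hat\rho$.

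It remains to consider $Tick$. If step $n$ is a $Tick$, its result is critical in both traces. Otherwise step $n$ is a rule without inputs, which forbids $Tick$ in both. \qed
\end{proof}

\subsection{Certificates}

A tidy trace may still contain arbitrarily large terms and long deductions. We represent both by a graph.

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} consists of the following data.
\begin{enumerate}
\item A set of \emph{nodes}. A node is labeled as a constant, as a nonce, or by a kind of intruder atom, or else it is compound, with a label $f_\tau$ and a list of children. Each constant labels exactly one node. No two compound nodes have the same label and children.
\item A finite or infinite sequence of steps from $\Sscr_0$, with nodes in place of messages. Each step maps the subpatterns of its rule to nodes, in agreement with labels and children. The sequence meets all conditions on traces, including time sampling, except that inputs need not be known.
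\item A set of \emph{marked} assertions about nodes, including $\K(v)$ for each input $v$. Each marked assertion has a \emph{reason}. This is an axiom, an output of a step other than the last, or a deduction rule applied to one compound node and its children, with marked premises.
\item For each time $t$ of the sequence, a \emph{bag} $B_t$ of at most $w$ nodes. It contains the constants, the nodes used at time $t$, and the compound nodes current at $t$ with their children. Each node lies in a nonempty interval of bags. Each compound node is current at some time of the sequence.
\end{enumerate}
The \emph{dependency graph} has nodes, marked assertions and steps as vertices. Its edges lead from a node to its children, from an assertion to the premises or the step in its reason, and from a step to the preceding step and to $\K(v)$ for its inputs $v$. This graph must have no infinite walk, and in particular no cycle.

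A finite certificate is \emph{saturated} if its marks include all axioms about nodes, include $\K(v)$ for all outputs $v$ of steps other than the last, and are closed under the deduction rules on nodes.
\end{definition}

To \emph{unfold} a certificate, choose distinct atoms of the indicated kinds for its atomic nodes and build a term for each compound node from its children.

\begin{proposition}\label{prop:cert}
\begin{enumerate}
\item[(a)] Every certificate unfolds to a trace in which each $B_t$ is a window. If it is saturated, the marked assertions are exactly the assertions about nodes that are derivable from $\Oscr_*$.
\item[(b)] Every tidy trace is the unfolding of a certificate, which is saturated if the trace is finite.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) There is no infinite walk, so all unfolded terms are finite. By item 1 and induction on terms, distinct nodes give distinct terms. Matching and disequality therefore mean the same on nodes and on terms.

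Consider a marked assertion that is reachable from step $i$ in the dependency graph. If its reason is an output of step $j$, then $j<i$, since otherwise there would be a cycle. By well-founded induction, every such assertion is derivable from $\Oscr_{i-1}$. So the inputs are known and we have a trace. The bags are windows by item 4.

The same induction shows that all marked assertions are derivable from $\Oscr_*$. In a saturated certificate the converse follows by induction on rank from Lemma~\ref{lem:reason}, since exposed terms and arguments of nodes are nodes.

(b) Take the mentioned terms as nodes and the sets in~\eqref{eq:width} as bags. Mark the assertions about nodes that are derivable from $\Oscr_*$, with the reasons given by Lemma~\ref{lem:reason}. Give step $i$ the rank $(i,0)$. Edges between nodes decrease the size of the term, and all other edges decrease the rank. So there is no infinite walk. \qed
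\end{proof}

\section{Complexity Results for Expiring PTSes}
\label{sec:complex}

\subsection{PSPACE- and EXPSPACE-Completeness}

\begin{proposition}[Lower Bounds]\label{prop:lower}
For expiring PTSes, each of the four problems is PSPACE-hard with unary time constants and EXPSPACE-hard with binary ones. This holds with symmetric encryption only and without nonces.
\end{proposition}
\begin{proof}
The network serves as a tape, with stamps as addresses. Take a deterministic Turing machine that uses at most $L-1$ cells on an input $x$, where $L>|x|+1$. Assume that it does not start in an accepting state and that it repeats a halting configuration forever. Write its computation as $b_0b_1b_2\cdots=\#C_0\#C_1\cdots$. Each $C_i$ has length $L-1$, and the scanned cell also carries the state. There is a function $g$, depending only on the machine, such that $b_t=g(b_{t-L-1},b_{t-L},b_{t-L+1})$ for $t>L$.

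Let $k$ be a secret constant and $\Sscr_0=\{Time@0,Start@0,Go@0\}$. Each rule consumes $Go@T$ and creates $Go@(T+1)$. It finds the current time by comparing $T$ with the timestamp of $Start$. At times $t\le L$, rules without inputs output $\senc_T(k;b_t)$. This takes $O(|x|)$ rules, since one rule covers all blank cells. For later times there is a rule for each triple $(a,b,c)$ of symbols. It has the inputs
\[
\senc_{S_1}(k;a),\quad \senc_{S_2}(k;b),\quad \senc_{S_3}(k;c),
\]
the guard $S_1=T-(L+1)$, $S_2=T-L$, $S_3=T-(L-1)$, and the output $\senc_T(k;g(a,b,c))$. If $g(a,b,c)$ carries an accepting state, the rule creates $Acc@(T+1)$ in place of $Go@(T+1)$.

The intruder never learns $k$, and at most one ciphertext is output with each stamp. By induction, the output at time $t$, if there is one, is $\senc_t(k;b_t)$. The intruder can only continue the simulation or stop it.

If $Acc$ alone is critical, the system is survivable iff the machine does not accept. Now also declare critical a fact $Go$ with a past timestamp. If the machine accepts, there is no compliant infinite trace. Otherwise the compliant traces are the infinite simulation and its prefixes. So each of the other three properties holds iff the machine does not accept. Finally, take $L$ polynomial and written in unary, or exponential and written in binary. Both complexity classes are closed under complement. \qed
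\end{proof}

For the upper bounds we check certificates one bag at a time. The difficulty is that dependencies run both forward and backward in time. The following lemma deals with this.

\begin{lemma}\label{lem:wf}
Let the vertices of a directed graph be covered by a finite or infinite sequence of finite sets $H_0,H_1,\dots$. Suppose that each vertex lies in an interval of these sets, and that each edge is assigned to a set containing both its ends. The graph has no infinite walk iff there are strict partial orders $\succ_t$ on the sets $H_t$ such that
\begin{enumerate}
\item[(i)] $u\succ_t v$ for each edge from $u$ to $v$ assigned to $H_t$;
\item[(ii)] $\succ_t$ and $\succ_{t+1}$ agree on $H_t\cap H_{t+1}$;
\item[(iii)] there is no \emph{descending thread}, that is, no infinite sequence $v_t\in H_t\cap H_{t+1}$, $t\ge t_0$, with $v_t\succeq_{t+1}v_{t+1}$ always and $v_t\ne v_{t+1}$ infinitely often.
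\end{enumerate}
\end{lemma}
\begin{proof}
If there is no infinite walk, let $\succ_t$ be reachability by a nonempty path.

Conversely, write $u\succ v$ if $u\succ_t v$ for some $t$. By (ii), this then holds in every set containing both vertices. We claim that if $u_0\succ u_1\succ\dots\succ u_k$ with $k\ge1$, and $u_0,u_k$ share a set, then $u_0\succ u_k$. If all the $u_j$ share a set, use transitivity. Otherwise take a vertex whose interval ends first and one whose interval starts last. These intervals are disjoint, so one of the two vertices is some $u_j$ with $0<j<k$. Both neighbors of $u_j$ lie in its last set, in the first case, or in its first set, in the second. Hence $u_{j-1}\succ u_{j+1}$, and the claim follows by induction on $k$.

In particular, the graph has no cycle, so an infinite walk would have distinct vertices. Let such a walk start in $H_{t_0}$. For $t\ge t_0$, let $v_t$ be its last vertex in $H_0\cup\dots\cup H_t$. The next edge of the walk is assigned to a later set, so $v_t\in H_t\cap H_{t+1}$. The positions of the $v_t$ on the walk are nondecreasing and unbounded. By the claim they form a descending thread, contrary to (iii). \qed
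\end{proof}

We use two known tools. The first is the \emph{$\delta$-representation} of a configuration. It lists the facts in order of their timestamps, with the differences between consecutive timestamps, and replaces differences above a threshold by $\infty$. If the threshold bounds all time constants, it determines which time constraints hold, and steps can be carried out directly on such representations~\cite[Section~5.1]{tsds}. We use the threshold $2D$. This suffices because, once the offsets $S-T$ of the stamps are fixed, a guard reduces to constraints on timestamps of facts with constants at most $2D$.

The second tool is complementation. A B\"uchi automaton with $q$ states has a complement with $2^{O(q^2)}$ states, whose states and transitions can be generated in space polynomial in $q$ from those of the given automaton~\cite{svw}.

\begin{proposition}[Upper Bounds]\label{prop:upper}
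For expiring PTSes, each of the four problems is decidable in space polynomial in $s$ and $D$.
\end{proposition}
\begin{proof}
\emph{Frames.} Given a certificate, let $H_t$ consist of the nodes of $B_t$, their marked assertions, the steps at time $t$, and the $Tick$ leading to time $t$. Then $|H_t|=O(w)$. A reason concerns an atom, an output, or one compound node and its children. So every edge of the dependency graph lies inside some $H_t$, and Lemma~\ref{lem:wf} applies.

We encode the certificate by a word with one letter, called a \emph{frame}, for each time $t$. The frame records:
\begin{itemize}
\item the members of $H_t$ under local identifiers, which of them continue from $H_{t-1}$, and the order $\succ_t$;
\item the label of each atomic node, and for a nonce whether it has been generated;
\item for each compound node, whether it is not yet current, current, or no longer current, and while it is current, its constructor, its children and the offset $\tau-t$;
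\item the configurations of time $t$ as $\delta$-representations, and the steps at time $t$ with the offsets of their stamps, the last step of a finite certificate being flagged;
\item the reasons assigned to this time, and for each marked assertion whether its reason has been given yet.
\end{itemize}
A frame has size polynomial in $s$ and $D$. Call a compound node \emph{pending} while it is not yet current. Call a marked assertion pending while its reason has not been given.

Except for the two conditions below, being the encoding of a certificate is a property of single frames and pairs of consecutive frames. A node becomes current at offset $D$, unless $t=0$, and it stays in the bags with its children through offset $-D$. Nodes with equal stamps are current together, so the uniqueness in item 1 of Definition~\ref{def:cert} is visible in a frame. Compound patterns match only current nodes. So the legality of steps, including time sampling, is checked by enumerating substitutions into the bag. Reasons, saturation, and conditions (i) and (ii) of Lemma~\ref{lem:wf} are local as well. Nothing pending may leave the bags or remain in a final frame. All these checks take polynomial space.

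The two remaining conditions concern infinite words: nothing is pending forever, and there is no descending thread. A B\"uchi automaton $\mathcal B$ with $O(w)$ states recognizes their failure. It guesses an identifier and follows either a pending item or a thread. A word that passes the local checks and, if infinite, is rejected by $\mathcal B$ defines a certificate, by identifying continuing identifiers and applying Lemma~\ref{lem:wf}.

\emph{Survivability.} By Propositions~\ref{prop:reduce}, \ref{prop:tidy} and~\ref{prop:cert}, it fails iff some finite certificate contains a critical configuration. We guess the frames one by one, keeping two at a time.

\emph{Realizability.} By Propositions~\ref{prop:tidy} and~\ref{prop:cert}, it holds iff some infinite certificate contains no critical configuration. We guess an accepting lasso in the product of the local checks with the complement of $\mathcal B$.

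\emph{Reliability and recoverability.} Assume that $\Sscr_0$ is not critical. A compliant trace to a dead end can be extended by one step without inputs. So, by Propositions~\ref{prop:reduce}, \ref{prop:tidy} and~\ref{prop:cert}, these properties fail iff some saturated certificate with $n$ steps has non-critical configurations $0,\dots,n-1$ and a dead end at position $n-1$.

Being a dead end can be decided from the frame of that position, say of time $t$. By Lemma~\ref{lem:small}(b), it suffices to enumerate the rules, their time values relative to the $\delta$-representation, and the substitutions into $B_t$ and new atoms. Assertions about the instance of an input subpattern are evaluated recursively. For a member of $B_t$ we read the marks, which are exact by Proposition~\ref{prop:cert}(a). For a new atom we use its kind. For any other instance we try the rules $(C)$ and $(P)$, as justified by Lemma~\ref{lem:small}(a). We then check that every applicable rule leads to a critical configuration, and that $Tick$ does too if it is permitted.

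All three procedures are nondeterministic and use space polynomial in $s$ and $D$. Savitch's theorem~\cite{savitch} makes them deterministic at a quadratic cost in space. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Consider expiring PTSes in discrete time, with messages and intruder theories as in Section~\ref{sec:msr} and critical configurations as in Definition~\ref{def:crit}. Realizability, survivability, recoverability and reliability are PSPACE-complete if time constants are written in unary, and EXPSPACE-complete if they are written in binary. No bound is assumed on the size of facts or messages, on the number of nonces, or on the intruder's resources.
\end{theorem}
\begin{proof}
We can take $D\le s$ in the first case and $D\le2^s$ in the second. Apply Propositions~\ref{prop:lower} and~\ref{prop:upper}. \qed
\end{proof}

\begin{corollary}\label{cor:short}
If an expiring PTS can reach a critical state, it can do so on a trace with at most $2^{\mathrm{poly}(s,D)}$ steps and distinct subterms. Moreover, the sequences of rule names of its compliant infinite traces form an effectively $\omega$-regular language.
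\end{corollary}
\begin{proof}
A shortest word accepted by the procedure for survivability repeats no frame. For the second claim, take the $\omega$-regular language of frame words used for realizability, and replace each frame by its nonempty list of rule names. \qed
\end{proof}

\subsection{Necessity of the Conditions}

The case without expiry in the next proposition is essentially the undecidability result of~\cite{esorics13}. We give one encoding for all three cases.

\begin{proposition}\label{prop:undec}
If any one of the three conditions of Definition~\ref{def:epts} is dropped, survivability is undecidable, even with messages of bounded size.
\end{proposition}
\begin{proof}
It is undecidable whether a finite automaton with one FIFO queue, initially empty, can reach a given control state~\cite{bz}. We represent control state $q$ by a fact $Q_q(x,y)$, where the names $x$ and $y$ point to the head and the tail of the queue. We start from $Q_{q_0}(c,c)@0$, where $c$ is public, and we let $k$ be secret. Transitions from $q$ to $q'$ that enqueue or dequeue a letter $a$ become, respectively,
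\[
\begin{array}{l}
Q_q(x,y)@T_1,\ \inp(c)\lra\exists z.\,[\,Q_{q'}(x,z)@(T+d),\ \out(\senc_T(k;y,a,z))\,],\\[3pt]
Q_q(x,y)@T_1,\ \inp(\senc_S(k;x,a,z))\lra Q_{q'}(z,y)@(T+d),
\end{array}
\]
both with the guard $T_1\le T$. The intruder cannot forge these ciphertexts, and each name is the first field of at most one of them. So every trace simulates a computation of the automaton.

With $d=1$ and $S$ unconstrained, only expiry fails. With $d=0$ and $S=T$, only progress fails. If in the latter version each rule also creates an inert fact at time $T+1$, only balance fails. Every finite computation can be simulated in each version, in the last two within a single time unit. All rules have inputs, so $Tick$ is always permitted. If the target state is declared critical, the system is survivable iff that state is unreachable. \qed
\end{proof}

\subsection{Challenges in Place of Stamps}

Many protocols establish freshness by nonces and local timeouts, and send no timestamps. A \emph{plain PTS} is a balanced and progressing system defined as in Section~\ref{sec:msr}, but without stamps and without $\pk$. Its public keys are atoms.

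\begin{definition}[Challenge-Based PTS]
A plain PTS is \emph{challenge-based} if:
\begin{enumerate}
\item[(i)] On left sides, compound patterns occur only in inputs. Variables that occur twice on a left side, or in a disequality, range over names.
\item[(ii)] In patterns, each argument position that is used in a side premise of a rule $(D)$ holds a constant or a name variable.
\item[(iii)] Every compound subpattern of an input contains a variable $x$ for which the left side has a fact $Ch(x)@T'$ with guard $T'\ge T-D$. Facts $Ch$ are absent from $\Sscr_0$, and are created only as $Ch(x)@T$ by the step generating $x$.
\end{enumerate}
\end{definition}

Outputs need not contain a challenge of their sender, so a responder may answer a challenge of unknown age.

\begin{corollary}
Realizability and survivability of challenge-based PTSes are in PSPACE for unary time constants, and in EXPSPACE for binary ones.
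\end{corollary}
\begin{proof}
Stamp each constructor on a right side with $T$. Stamp each occurrence of a constructor in an input with its own variable $S$, subject to $T-D\le S\le T$. This gives an expiring PTS. Erasing stamps turns its traces into traces of the plain system. Indeed, erasure preserves derivations, and by (i) it affects neither disequalities nor the applicability of rules without inputs.

Conversely, we lift a plain trace step by step. Call a stamped term \emph{well dated} at time $t$ if the stamp of each compound subterm is at most $t$ and at least the generation time of every nonce in that subterm. We maintain that all stored and output terms are well dated.

Every known plain term has a known, well-dated version. This follows by induction on rank, using Lemma~\ref{lem:reason} for the plain trace. Axioms and outputs are immediate. For $(C)$ we use the stamp $t$, noting that $\I$ holds only of atoms. For $(D)$, the decomposed term is exposed. By (ii) its side premises concern names, which are the same in every stamped version.

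By (iii), well-dated versions of the inputs have stamps in $[t-D,t]$ at all compound positions of the input patterns. By (i), repeated variables and disequalities are unaffected. So the step lifts, and the terms it builds are well dated. The two systems therefore have corresponding traces, critical at the same positions, and Proposition~\ref{prop:upper} applies. \qed
\end{proof}

\section{Related and Future Work}
\label{sec:related}

We have shown that the four properties of~\cite{formats16,tsds} remain decidable against the Dolev-Yao intruder for PTSes whose messages expire. In~\cite{tsds}, the progressing condition serves to make time diverge. Here it also separates decidability from undecidability, because it turns a bound on the age of accepted ciphertexts into a bound on the number of honest ones that can be replayed.

Within multiset rewriting, PSPACE results are known for intruders with bounded memory or resources and facts of bounded size~\cite{ic14,resource}. For general bounded memory protocols, no computable bound on the intruder's memory captures all attacks~\cite{esorics13}. Corollary~\ref{cor:short} gives a computable bound on the size of attacks for expiring PTSes.

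For boundedly many sessions, insecurity is NP-complete without a bound on messages~\cite{rt}, and decision procedures with timestamps are given in~\cite{bel,ccz}. Delzanno and Ganty~\cite{dg} treat timed protocols with unboundedly many sessions by a symbolic method that need not terminate. Roscoe and Broadfoot~\cite{rb} model unboundedly many successive sessions by mapping forgotten values to a finite stock. This is the closest precursor of our episodes that we know. Their identification of values may introduce false attacks. Proposition~\ref{prop:tidy} is exact, and it also applies to compound terms, disequalities and dead ends.

Several untimed classes are decidable with unboundedly many sessions and nonces. They rely on tagging and restrictions on the flow of data~\cite{lowe,rs,ccd}, on session identifiers inside ciphertexts~\cite{adk}, or on depth boundedness~\cite{dot,dst}. They allow unboundedly many concurrent sessions, which we do not. Our class allows arbitrary loops over mutable state, terms of unbounded depth, and unbounded encryption chains such as those of Section~\ref{sec:drones}. Depth boundedness, in particular, excludes such chains. The results are therefore incomparable.

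Deciding reachability through graph representations of bounded width is a general method, described by Madhusudan and Parlato~\cite{mp}. Detecting infinite descent by threads and B\"uchi complementation is familiar from size-change termination~\cite{ljb}. What is specific to our setting is Lemma~\ref{lem:secondary} and the normal form that it yields.

Our results do not cover operators with algebraic laws, such as exclusive or, and they do not cover privacy properties expressed as equivalences. Both would need a new normal form, since the intruder can then exploit relations between terms from distant episodes. Dense time is another open direction. So is the game version of realizability, in which the system must choose its actions against every behavior of the intruder.

\begin{thebibliography}{99}

\bibitem{resource} Aires Urquiza, A., Alturki, M.A., Ban Kirigin, T., Kanovich, M., Nigam, V., Scedrov, A., Talcott, C.: Resource and timing aspects of security protocols. J. Comput. Secur. 29(3) (2021)

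\bibitem{adk} Arapinis, M., Delaune, S., Kremer, S.: Dynamic tags for security protocols. Log. Methods Comput. Sci. 10(2) (2014)

\bibitem{bel} Bozga, L., Ene, C., Lakhnech, Y.: A symbolic decision procedure for cryptographic protocols with time stamps. In: CONCUR (2004)

\bibitem{bz} Brand, D., Zafiropulo, P.: On communicating finite-state machines. J. ACM 30(2) (1983)

\bibitem{ccd} Chr\'etien, R., Cortier, V., Delaune, S.: Decidability of trace equivalence for protocols with nonces. In: CSF (2015)

\bibitem{ccz} Comon-Lundh, H., Cortier, V., Z\u{a}linescu, E.: Deciding security properties for cryptographic protocols. Application to key cycles. ACM Trans. Comput. Log. 11(2) (2010)

\bibitem{dg} Delzanno, G., Ganty, P.: Automatic verification of time sensitive cryptographic protocols. In: TACAS (2004)

\bibitem{ds} Denning, D.E., Sacco, G.M.: Timestamps in key distribution protocols. Commun. ACM 24(8) (1981)

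\bibitem{dy} Dolev, D., Yao, A.C.: On the security of public key protocols. IEEE Trans. Inf. Theory 29(2) (1983)

\bibitem{dot} D'Osualdo, E., Ong, L., Tiu, A.: Deciding secrecy of security protocols for an unbounded number of sessions: the case of depth-bounded processes. In: CSF (2017)

\bibitem{dst} D'Osualdo, E., Stutz, F.: Decidable inductive invariants for verification of cryptographic protocols with unbounded sessions. In: CONCUR (2020)

\bibitem{dlms} Durgin, N., Lincoln, P., Mitchell, J., Scedrov, A.: Multiset rewriting and the complexity of bounded security protocols. J. Comput. Secur. 12(2) (2004)

\bibitem{esorics13} Kanovich, M., Ban Kirigin, T., Nigam, V., Scedrov, A.: Bounded memory protocols and progressing collaborative systems. In: ESORICS (2013)

\bibitem{ic14} Kanovich, M., Ban Kirigin, T., Nigam, V., Scedrov, A.: Bounded memory Dolev-Yao adversaries in collaborative systems. Inf. Comput. 238 (2014)

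\bibitem{formats16} Kanovich, M., Ban Kirigin, T., Nigam, V., Scedrov, A., Talcott, C.: Timed multiset rewriting and the verification of time-sensitive distributed systems. In: FORMATS (2016)

\bibitem{tsds} Kanovich, M., Ban Kirigin, T., Nigam, V., Scedrov, A., Talcott, C.: On the complexity of verification of time-sensitive distributed systems: Technical report. arXiv:2105.03531 (2021)

\bibitem{ljb} Lee, C.S., Jones, N.D., Ben-Amram, A.M.: The size-change principle for program termination. In: POPL (2001)

\bibitem{lowe} Lowe, G.: Towards a completeness result for model checking of security protocols. J. Comput. Secur. 7 (1999)

\bibitem{mp} Madhusudan, P., Parlato, G.: The tree width of auxiliary storage. In: POPL (2011)

\bibitem{rs} Ramanujam, R., Suresh, S.P.: Tagging makes secrecy decidable with unbounded nonces as well. In: FSTTCS (2003)

\bibitem{rb} Roscoe, A.W., Broadfoot, P.J.: Proving security protocols with model checkers by data independence techniques. J. Comput. Secur. 7 (1999)

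\bibitem{rt} Rusinowitch, M., Turuani, M.: Protocol insecurity with a finite number of sessions and composed keys is NP-complete. Theor. Comput. Sci. 299 (2003)

\bibitem{savitch} Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. 4(2) (1970)

\bibitem{svw} Sistla, A.P., Vardi, M.Y., Wolper, P.: The complementation problem for B\"uchi automata with applications to temporal logic. Theor. Comput. Sci. 49 (1987)

\end{thebibliography}

\end{document}
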